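# Nash Equilibria of the Self-Appraisal Game in Social Networks: A Sharp Threshold on Forced Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time self-appraisal model when each of $n\ge 3$ agents chooses her relative inter-personal weights to maximize her own limiting self-appraisal. Strategy sets are compact and convex, all weights are less than one, and the initial self-appraisals are positive. Suppose that an agent can always reduce any one of her weights to at most $(n-1)/(2n-3)$ by passing the excess to her other current neighbors. We show that a pure Nash equilibrium then exists, even if the agents are able to disconnect the network, and that in no Nash equilibrium does an agent hold more than half of the total self-appraisal. The equilibria are exactly the profiles without such a majority in which every agent follows a shortest-return rule. At an equilibrium, no agent can raise the lower limit of her self-appraisal by unilaterally varying her weights in time. For every $n\ge 4$ the constant is sharp: with any larger one, there is a game with two active players and no pure Nash equilibrium.

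## I. Introduction

The standing of a person in a group depends on who listens to her. Less obviously, it depends on whom she listens to, since attention given to others can return to her through the network. The second choice is her own. This paper asks which distributions of power can last when the members of a group make that choice in their own interest.

The DeGroot-Friedkin model of Jia *et al.* [1] couples opinion averaging with reflected appraisal over a sequence of issues. It predicts that power accumulates at central agents, and that the center of a star eventually holds all of it. Discrete-time versions in which appraisals are updated after each discussion are studied in [2], [3]. Chen, Liu, Belabbas, Xu and Başar [4] proposed a distributed model in continuous time. They proved its convergence on rooted digraphs under the assumption that no agent has a *dominant neighbor*, that is, a neighbor with weight above $1/2$. Under that assumption every limiting self-appraisal is below $1/2$. Exogenously switching networks are treated in [5], [6].

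The paper [4] ends with two questions about manipulation. Can one agent choose her weights so as to maximize her self-appraisal? If two agents both try, what should their strategies be? We are not aware of an earlier answer. Ye *et al.* [7] determine when particular new links deprive the center of a star of first place, but they do not consider equilibria. In the games of [8] and [9], the agents choose stubbornness or self-confidence, and the relative weights are fixed.

The closest results concern linear centralities. Optimal links for PageRank are described through hitting times and expected numbers of visits in [10], [11]. Cominetti, Quattropani and Scarsini [12] let each player choose a row of a Markov chain to minimize or maximize her stationary probability. They derive a generalized ordinal potential from the Markov chain tree theorem. Catalano *et al.* [13] use such a potential for a PageRank game. We borrow this idea, but it does not settle the self-appraisal game. The function $s(1-s)$ that drives the model decreases beyond $1/2$, so an agent holding a majority wants to lower the same quantity that everyone else wants to raise. Once dominant neighbors are allowed, profitable moves can cycle and payoffs need not be quasi-concave. Neither a potential argument nor the usual fixed-point theorem applies directly.

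We answer both questions of [4], for any number of players, under a condition on the weights that agents are *forced* to give. The weights that they are *allowed* to give may be arbitrarily close to one. If no agent is forced to give more than $(n-1)/(2n-3)$ to a single neighbor, then Nash equilibria exist, none of them has a majority holder, and all of them can be characterized. Thus the absence of a majority holder, which [4] obtains by excluding dominant neighbors, also follows from self-interest. For $n\ge4$, both existence and the absence of a majority can fail above this threshold. On strongly connected networks, the results on constant strategies also hold for the DeGroot-Friedkin model.

Section II defines the game and states the two theorems. Sections III-V prove the first and Section VI proves the second. Section VII concludes, and an Appendix contains the proof of a convergence result.

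## II. The Self-Appraisal Game and Main Results

### A. Background and notations

Let $V=\{1,\dots,n\}$ with $n\ge3$. Let $\operatorname{Sp}[V]$ be the unit simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Throughout,
$$g(s):=s(1-s),$$
and $g$ acts on vectors entrywise.

Let $C=(c_{ij})$ be a row-stochastic matrix with zero diagonal. We write $c_i$ for its $i$-th row and $C_U$ for its principal submatrix on $U\subseteq V$. The matrix defines a Markov chain, and a digraph with an edge $i\to j$ when $c_{ij}>0$. A **closed class** is a strongly connected component that no edge leaves. Agents in closed classes are **recurrent**, and the others are **transient**. The matrix is **rooted** if it has exactly one closed class. A row vector $v$ is **invariant** if $vC=v$.

We use three standard facts.

- Each closed class carries an invariant vector that is positive on the class and zero elsewhere. It is unique up to scale, and these vectors span all invariant vectors.
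- If every vertex of $U$ has a path leaving $U$, then $C_U$ has spectral radius less than one.
- (Tree theorem; see [14].) The number $\det(I-C_{V\setminus\{k\}})$ is the sum, over the spanning trees directed toward $k$, of the products of their edge weights. If $C$ is rooted, these $n$ numbers form a nonzero invariant vector.

### B. The self-appraisal game

The model of [4] is
$$\dot x_i=f_i(x):=-g(x_i)+\sum_{j\in V}c_{ji}\,g(x_j),\qquad i\in V. \tag{1}$$
Here $x_i$ is the self-appraisal of agent $i$, and $c_{ij}$ is the relative weight she gives to agent $j$. The vector field preserves $\sum_ix_i$, and $f_i(x)\ge0$ at points of $\operatorname{Sp}[V]$ with $x_i=0$. Hence $\operatorname{Sp}[V]$ is positive invariant, also when the weights are measurable functions of time.

Agent $i$ chooses her row $c_i$ from a set $K_i$. The following is assumed in the whole paper.

**Assumption 1.** *Each $K_i$ is a nonempty compact convex set of probability vectors on $V$ whose $i$-th entry is zero and whose entries are all less than one. The initial condition $x(0)\in\operatorname{Sp}[V]$ is fixed and has positive entries.*

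Weights less than one mean that each agent has at least two outgoing neighbors, as in [4]. In particular, every closed class has at least three agents. No connectivity is assumed.

A **profile** is a matrix $C$ with $c_i\in K_i$ for all $i$. By Proposition 1 below, the solution of (1) converges to a point $x^*(C)$. The **payoff** of agent $i$ is $x_i^*(C)$.

A profile is a **Nash equilibrium** if no agent can increase her payoff by changing her own row. All equilibria in this paper are pure in this sense. A profile is an **$\epsilon$-equilibrium** if no agent can gain more than $\epsilon$. An **improvement path** is a sequence of profiles in which, at each move, one agent changes her row and strictly gains.

**Definition 1 (Flexibility).** *Let $0<\kappa<1$. The set $K_i$ is **$\kappa$-flexible** if, whenever $c_i\in K_i$ and $c_{ij}>\kappa$, there is a row $c_i'\in K_i$ with the same support as $c_i$ such that*
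$$c'_{ij}=\kappa\qquad\text{and}\qquad c'_{ik}\ge c_{ik}\quad\forall k\ne j .$$

By convexity, a $\kappa$-flexible set is $\kappa'$-flexible for all $\kappa'\in[\kappa,1)$. There are two basic examples.

(i) A set in which all weights are at most $\kappa$ is $\kappa$-flexible. So an agent with a single fixed row and no dominant neighbor is $1/2$-flexible.

(ii) Call agent $i$ **free** if she has a set of permitted neighbors and may use any row supported on it whose weights on that set lie in $[l_i,u_i]$, where $0\le l_i\le u_i<1$. A free agent is $1/2$-flexible. Indeed, if $c_{ij}>1/2$, she can move the amount $c_{ij}-1/2$ to any other $k$ with $c_{ik}>0$. Both new weights lie between $c_{ik}$ and $c_{ij}$.

The questions of [4] correspond to one or two free agents, with all other rows fixed as in (i).

### C. The main results

We first describe the rule that agents follow at equilibrium. Let $A_i$ be the set of agents $k\neq i$ from which the Markov chain reaches $i$ with probability one. Let $F_i$ be the set of rows in $K_i$ that are supported in $A_i$. Both sets depend only on the supports of the rows other than $c_i$. Agent $i$ is recurrent if and only if $c_i\in F_i$.

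Suppose that $x=x^*(C)$ has no entry above $1/2$. For $k\in A_i$, put
$$w_k:=\frac1{1-2x_k}.$$
There is one exception: if $x_\ell=1/2$ for some $\ell\in A_i$, put $w_\ell:=1$ and $w_k:=0$ for $k\ne\ell$. Let $H^i$ be the unique solution of
$$H^i_k=w_k+\sum_{j\in A_i}c_{kj}H^i_j,\qquad k\in A_i, \tag{2}$$
and set $H_k^i:=0$ for $k\notin A_i$. Thus $H^i_k$ is the expected time to reach $i$ from $k\in A_i$ when a visit to $j$ lasts $w_j$.

**Definition 2 (Shortest-return rule).** *Agent $i$ follows the **shortest-return rule** at $C$ if either $F_i$ is empty, or $c_i$ lies in $F_i$ and minimizes the linear function $c\mapsto c\cdot H^i$ over $F_i$.*

A free agent who follows the rule ranks her permitted neighbors in $A_i$ by $H^i$, and gives as much weight as her bounds allow to those with the smallest values.

Define
$$\kappa_n:=\frac{n-1}{2n-3}>\frac12 .$$

**Theorem 1.** *Suppose that Assumption 1 holds and that every $K_i$ is $\kappa_n$-flexible. Then:*

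1. *A Nash equilibrium exists. It can be chosen to have the largest number of closed classes among all profiles.*

2. *A profile $C$ is a Nash equilibrium if and only if $x_i^*(C)\le 1/2$ for all $i$ and every agent follows the shortest-return rule.*

3. *Let $C$ be a Nash equilibrium. If one agent $i$ replaces her row by any measurable function $c_i(\cdot):[0,\infty)\to K_i$, then the solution of (1) satisfies*
$$\liminf_{t\to\infty}x_i(t)\le x_i^*(C).$$

4. *Suppose that every profile is rooted, and let $\epsilon>0$. From every profile, some finite improvement path leads to an $\epsilon$-equilibrium. Suppose further that all admissible weights are at most $\kappa_n$, and that every profile contains a spanning tree, directed toward a root, with weights at least $\delta>0$. Then every improvement path whose gains are all at least $\epsilon$ has at most*
$$\frac{\log(2n)+(n-1)\log(1/\delta)}{\log(1+4\epsilon^2)}$$
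*moves.*

**Theorem 2.** *Let $n\ge4$ and $\kappa_n<\kappa<1$. There is a game satisfying Assumption 1 in which all weights are at most $\kappa$, all profiles are strongly connected, only two agents have more than one strategy, and no Nash equilibrium exists. Every profile $C$ of this game has $x_1^*(C)>1/2$.*

Restricting all agents to one profile of this game shows that the bound $1/2$ in item 2 can also fail above $\kappa_n$.

**Remark 1.** The DeGroot-Friedkin model replaces $x$, after each issue, by the probability vector proportional to $(v_i/(1-x_i))_{i\in V}$, where $v$ is the invariant vector of $C$. Suppose that $C$ is strongly connected and is not a star. By [1, Theorem 4.1], the iteration converges from every non-vertex point to its unique non-vertex fixed point. There $g(x)$ is proportional to $v$, so this point is $x^*(C)$ by Proposition 1. Assumption 1 excludes stars. Hence, when all profiles are strongly connected, items 1, 2 and 4 of Theorem 1 hold for DeGroot-Friedkin social power, and so does Theorem 2. Remark 2 shows that the two models differ with respect to item 3.

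The proof of Theorem 1 proceeds as follows. Section III describes the steady states. Section IV analyzes best responses, which gives items 2 and 3. Section V establishes items 1 and 4.

## III. Basic Properties of Steady States

### A. An upper bound on self-appraisals

For $0<\kappa<1$, let
$$\beta(\kappa):=\frac{\kappa(n-2)}{n-1-\kappa}.$$
This function is strictly increasing, $\beta(\kappa)<1$, and $\beta(\kappa_n)=1/2$. The next estimate comes from the proof of [4, Proposition 3].

**Lemma 1.** *Let $x\in\operatorname{Sp}[V]$, and suppose that $c_{ji}\le\kappa$ for all $j$ with $x_j>0$. Then*
$$f_i(x)\le\Big(1-\frac{\kappa}{n-1}\Big)(1-x_i)\big(\beta(\kappa)-x_i\big).$$
*If $c_{ji}=\kappa$ for all $j\neq i$, equality holds exactly when the $x_j$, $j\ne i$, are all equal.*

*Proof.* We have $f_i(x)\le-g(x_i)+\kappa\sum_{j\ne i}g(x_j)$. By strict concavity,
$$\sum_{j\ne i}g(x_j)\le(1-x_i)-\frac{(1-x_i)^2}{n-1},$$
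with equality exactly when these $x_j$ are equal. Substitution gives the claim. ∎

Let $u<1$ be the largest weight occurring in any $K_i$. By Lemma 1, for constant or time-varying admissible weights,
$$x_i(t)\le b:=\max\{\beta(u),x_1(0),\dots,x_n(0)\}<1,\qquad\forall i\in V,\ t\ge0. \tag{3}$$

### B. The steady state of a profile

Let $p^i_k$ be the probability that the chain started at $k$ ever visits $i$, with $p^i_i=1$. Put
$$m_i:=p^i\cdot x(0)\in(0,1].$$
Neither $p^i$ nor $m_i$ depends on $c_i$. If $i$ lies in a closed class $R$, then $p^i$ is the vector of probabilities of absorption in $R$. In that case we call $m_R:=m_i$ the **mass** of $R$.

**Proposition 1.** *Under Assumption 1, the following hold.*

1. *For each closed class $R$ of a profile $C$, exactly one $y\in[0,1)^R$ has sum $m_R$ and has $g(y)$ proportional to the invariant vector of $C_R$. Its entries are positive.*
2. *The solution of (1) converges to the point $x^*(C)$ that equals this vector on each closed class and vanishes at the transient agents.*
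3. *For each $q$, the map $x^*$ is continuous on the set of profiles with exactly $q$ closed classes.*

The proof is in the Appendix. Since at least three entries of $x^*(C)$ are positive, any two entries sum to less than one. In particular, at most one entry is $1/2$ or more.

**Corollary 1.** *If $x^*_\ell(C)>1/2$, then $c_{i\ell}>\kappa_n$ for some agent $i$ in the closed class of $\ell$.*

*Proof.* An agent $j$ outside that class has $x_j^*=0$ or $c_{j\ell}=0$. If the claim failed, Lemma 1 with $\kappa=\kappa_n$ would give $f_\ell(x^*)<0$. ∎

**Corollary 2.** *Fix all rows other than $c_i$. The payoff of agent $i$ is zero outside $F_i$, and is positive and continuous on $F_i$. The closed classes not containing $i$ do not depend on $c_i$, and the steady state on them is the same for all $c_i\in F_i$.*

*Proof.* Whether a set is a closed class depends only on the rows of its members. So the profiles with $c_i\in F_i$ have the same number of closed classes. For such profiles the chain cannot leave $A_i\cup\{i\}$, and this set meets no closed class other than that of $i$. Hence the masses of the other classes do not depend on $c_i\in F_i$. Now apply Proposition 1. ∎

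For $c\in F_i$, define the nonnegative row vector $r(c):=c\,(I-C_{A_i})^{-1}$, indexed by $A_i$. When $i$ plays $c$, the invariant vector of her class, scaled to be $1$ at $i$, equals $r(c)$ on $A_i$. By Proposition 1, the steady state on $A_i\cup\{i\}$ is then the only solution, with entries in $[0,1)$, of
$$g(x_k)=r_k(c)\,g(x_i)\quad(k\in A_i),\qquad x_i+\sum_{k\in A_i}x_k=m_i . \tag{4}$$

We will also use the function
$$\phi(\theta,a):=\frac{g(\theta(1-a))}{g(a)}=\theta^2+\frac{\theta(1-\theta)}{a},\qquad 0\le\theta\le1,\quad 0<a<1. \tag{5}$$
It is nonincreasing in $a$, and strictly decreasing in $a$ if $0<\theta<1$. For $a\ge1/2$, it is strictly increasing in $\theta$.

Let $R$ be a closed class with invariant vector $v$, and let $\ell\in R$. Put $a=x_\ell$, and $\theta_k=x_k/(1-a)$ for $k\in R\setminus\{\ell\}$. In these variables, the steady-state equations on $R$ read
$$\phi(\theta_k,a)=\frac{v_k}{v_\ell},\qquad(1-a)\Big(1-\sum_k\theta_k\Big)=1-m_R\ge0 . \tag{6}$$

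## IV. Best Responses

### A. Majorities are not sustained

We show here that an agent gains by taking weight away from a majority holder in her class.

**Proposition 2.** *Let $x^*_\ell(C)>1/2$, and let $i\ne\ell$ belong to the closed class $R$ of $\ell$. Obtain $C'$ from $C$ by replacing $c_i$ with a row $c_i'\in K_i$ of the same support, where $c'_{i\ell}<c_{i\ell}$ and $c'_{ik}\ge c_{ik}$ for $k\neq\ell$. If $x^*_\ell(C')\ge1/2$, then $x_i^*(C')>x_i^*(C)$.*

*Proof.* Primes refer to $C'$. The class $R$ and its mass are unchanged. Let $B=C_{R\setminus\{\ell\}}$ and $\rho_k=v_k/v_\ell$ for $k\in R\setminus\{\ell\}$. Both $\rho(I-B)$ and $\rho'(I-B')$ equal the restriction of $c_\ell$ to $R\setminus\{\ell\}$. Therefore
$$\rho'-\rho=\rho\,(B'-B)(I-B')^{-1},$$
which is nonnegative and not zero.

Use the variables of (6), and suppose that $a'\ge a$. Then
$$\phi(\theta_k',a)\ge\phi(\theta'_k,a')=\rho'_k\ge\rho_k=\phi(\theta_k,a).$$
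Since $a>1/2$, this gives $\theta'_k\ge\theta_k$ for all $k$, with strict inequality for some $k$. Consequently
$$(1-a')\Big(1-\sum_k\theta_k'\Big)<(1-a)\Big(1-\sum_k\theta_k\Big),$$
which contradicts (6).

Hence $1/2\le a'<a$, and $g(a')>g(a)$. It follows that
$$g(x_i^*(C'))=\rho_i'\,g(a')>\rho_i\,g(a)=g(x_i^*(C)).$$
Both payoffs of agent $i$ lie in $[0,1/2]$, where $g$ is increasing. ∎

**Corollary 3.** *If every $K_i$ is $\kappa_n$-flexible, then every Nash equilibrium $C$ has $x_\ell^*(C)\le1/2$ for all $\ell$.*

*Proof.* Suppose that $x^*_\ell(C)>1/2$, and take $i$ from Corollary 1. Let her move a short distance toward the row given by Definition 1. By Proposition 1, the payoff of $\ell$ stays above $1/2$. By Proposition 2, the move is profitable. ∎

### B. The shortest-return rule

The next result identifies best responses, among constant and time-varying strategies alike. The last part of its proof uses a storage function, as is done for optimal steady-state operation in [15].

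**Proposition 3.** *Suppose that $x^*=x^*(C)$ has no entry above $1/2$. For each agent $i$, the following are equivalent.*

*(a) No row in $K_i$ gives her a larger payoff than $c_i$.*

*(b) She follows the shortest-return rule.*

*(c) With the other rows fixed, every measurable $c_i(\cdot):[0,\infty)\to K_i$ gives $\liminf_{t\to\infty}x_i(t)\le x_i^*$.*

In this subsection we write $A,H,p,m$ for $A_i,H^i,p^i,m_i$, and put $a:=x_i^*$. The case in which $x^*_\ell=1/2$ for some $\ell\in A$ is called *singular*, and the other case *regular*. By (2), $c\cdot H=r(c)\cdot w$ for $c\in F_i$. When $c_i\in F_i$, equation (4) therefore gives
$$W:=c_i\cdot H=\sum_{k\in A}w_k\frac{g(x^*_k)}{g(a)} .$$

We first establish an inequality.

**Lemma 2.** *Let $c_i\in F_i$. If $y\in\operatorname{Sp}[V]$ satisfies $a<y_i<1$ and $y_i+\sum_{k\in A}y_k\le m$, then*
$$\sum_{k\in A}w_k\frac{g(y_k)}{g(y_i)}<W .$$

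*Proof.* Put $z_k:=y_k(1-a)/(1-y_i)$ for $k\in A$. By (5),
$$\frac{g(y_k)}{g(y_i)}\le\frac{g(z_k)}{g(a)}, \tag{7}$$
and the inequality is strict if $0<z_k<1-a$. Since $m\le1$,
$$\sum_{k\in A}z_k\le(1-a)\frac{m-y_i}{1-y_i}\le m-a=\sum_{k\in A}x_k^* .$$
In the regular case, it follows that
$$\sum_{k\in A}w_k\big(g(z_k)-g(x_k^*)\big)=\sum_{k\in A}(z_k-x^*_k)-\sum_{k\in A}w_k(z_k-x_k^*)^2\le0 .$$
In the singular case, the left side equals $-(z_\ell-1/2)^2\le 0$.

If the left side is negative, the lemma follows from (7). If it is zero, then $z_k=x_k^*$ whenever $w_k>0$. In both cases, some $k\in A$ in the class of $i$ has $w_k>0$. This agent satisfies $0<x_k^*<1-a$, so (7) is strict for her, and the lemma follows again. ∎

*Proof of Proposition 3.* Clearly (c) implies (a).

*(a) implies (b).* We may assume that $F_i$ is nonempty. Then $c_i\in F_i$ by Corollary 2. Take $c\in F_i$, and consider (4) for the row $c_i+\tau(c-c_i)$. Its linearization at $\tau=0$ has the form
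$$(1-2x_k^*)\,\xi_k-(1-2a)\,r_k(c_i)\,\xi_i=\eta_k\quad(k\in A),\qquad\xi_i+\sum_{k\in A}\xi_k=0. \tag{8}$$

In the regular case, multiply the $k$-th equation by $w_k$ and sum. In the singular case, take the $\ell$-th equation. In both cases we obtain
$$\lambda\,\xi_i=-\,\eta\cdot w .$$
In the regular case, $\lambda=1+(1-2a)W>0$. In the singular case, $\lambda=(1-2a)W>0$, because then $a<1/2$.

If $\eta=0$, this gives $\xi_i=0$, and (8) then gives $\xi=0$. So the Jacobian of (4) is invertible, and (4) has a smooth solution $x(\tau)$ through the given steady state. For small $\tau\ge0$, its entries are less than one and $g(x_k(\tau))\ge0$. They therefore lie in $[0,1)$, and $x(\tau)$ is the steady state for the perturbed row.

The derivative of $x(\tau)$ at $0$ solves (8) with $\eta=g(a)\,(r(c)-r(c_i))$. Hence
$$\frac{dx_i}{d\tau}(0)=-\frac{g(a)}{\lambda}\,(c-c_i)\cdot H .$$
By (a), this is not positive. Thus $c\cdot H\ge c_i\cdot H$.

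*(b) implies (c).* Suppose that, for some $c_i(\cdot)$ and some $\epsilon>0$, we have $x_i(t)\ge a+\epsilon$ for all large $t$. By (3), $g(x_i(t))$ is then bounded away from zero for large $t$. Since $(Cp)_k=p_k$ for $k\neq i$, for almost all $t$ we have
$$\frac{d}{dt}\,p\cdot x=-g(x_i)\big(1-c_i(t)\cdot p\big)\le0 . \tag{9}$$
On $K_i$, the function $1-c\cdot p$ vanishes exactly on $F_i$. If $F_i$ is empty, this function has a positive minimum. Then $p\cdot x(t)\to-\infty$, which is impossible.

So assume that $c_i\in F_i$ and that $c\cdot H\ge W$ on $F_i$. By (9),
$$x_i(t)+\sum_{k\in A}x_k(t)\le p\cdot x(t)\le m .$$
Hence, for large $t$, the state lies in the compact set
$$\Big\{y\in\operatorname{Sp}[V]\ \Big|\ a+\epsilon\le y_i\le b,\ \ y_i+\sum_{k\in A}y_k\le m\Big\}.$$
By Lemma 2, there is a $d>0$ such that, for large $t$,
$$\sum_{k\in A}w_k\,g(x_k(t))\le(W-2d)\,g(x_i(t)). \tag{10}$$

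The compact set $\{c\in K_i\mid c\cdot H\le W-d\}$ does not meet $F_i$. So there is an $M>0$ with
$$c\cdot H+M(1-c\cdot p)\ge W-d,\qquad\forall c\in K_i . \tag{11}$$

By (2), $(CH)_k-H_k=-w_k$ for $k\in A$. For $k\notin A\cup\{i\}$, this difference is nonnegative. Together with (9)-(11), this gives, for almost all large $t$,
$$\frac d{dt}(H-Mp)\cdot x\ \ge\ g(x_i)\Big(c_i(t)\cdot H+M\big(1-c_i(t)\cdot p\big)\Big)-\sum_{k\in A}w_k\,g(x_k)\ \ge\ d\,g(x_i).$$
A linear function is bounded on $\operatorname{Sp}[V]$, so this is a contradiction. ∎

**Remark 2.** Let $n\ge5$ be odd, and split the agents other than $1$ into pairs. Each of them gives weight $1/2$ to agent $1$ and weight $1/2$ to her partner. Agent $1$ may use any row with weights at most $1/2$. By Lemma 1, her best payoff is $\beta(1/2)=(n-2)/(2n-3)$, attained by the uniform row. By Proposition 3, time-varying weights cannot give her a larger lower limit in (1).

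In the DeGroot-Friedkin iteration of Remark 1, she can do better. Let her alternate between two pairs, giving $1/2$ to each member of the current pair. From the second issue on, both members of that pair begin the issue with zero self-appraisal. So $x_1$ evolves by $x_1\mapsto1/(3-2x_1)$ and converges to $1/2$. Thus item 3 of Theorem 1 fails for that iteration on rooted networks.

## V. The Existence of Nash Equilibria

### A. A function of the profile

A **transversal** of $C$ is a set $T$ consisting of one agent from each closed class. Adapting the tree potential of [12], [13], we define
$$\Psi(C):=\frac{\prod_{i\in T}g(x_i^*(C))}{\det(I-C_{V\setminus T})}>0 . \tag{12}$$

This number does not depend on $T$. Indeed, $C_{V\setminus T}$ is block triangular. It has one diagonal block for the transient agents, and a block $C_{R\setminus\{i\}}$ for each closed class $R$, where $\{i\}=R\cap T$. By the tree theorem applied to $C_R$, and by Proposition 1, the ratio $g(x_i^*)/\det(I-C_{R\setminus\{i\}})$ is the same for all $i\in R$.

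**Lemma 3.** *If $C$ and $C'$ differ only in row $i$, and $c_i,c_i'\in F_i$, then*
$$\frac{\Psi(C')}{\Psi(C)}=\frac{g(x_i^*(C'))}{g(x_i^*(C))}.$$

*Proof.* By Corollary 2, the two profiles have a common transversal $T$ containing $i$, and the factors of the numerator of (12) other than $g(x_i^*)$ agree. The denominator does not involve row $i$. ∎

So an agent whose payoff stays below $1/2$ gains by raising $\Psi$, whereas an agent whose payoff stays above $1/2$ gains by lowering it. We handle the latter agent by the following operation.

**Definition 3 (Withdrawal).** *Let $\ell$ be recurrent in $C$. A profile $C'$ is obtained from $C$ by a **withdrawal from $\ell$** if:*

- *for $i\in A_\ell$, the row $c_i'$ has the same support as $c_i$, and $c'_{ik}\ge c_{ik}$ for all $k\ne\ell$;*
- *$c'_\ell$ is any row in $F_\ell$;*
- *all other rows are unchanged.*

**Lemma 4.** *A withdrawal from $\ell$ preserves $A_\ell$, $F_\ell$ and the number of closed classes. If $x_\ell^*(C')=1/2$, then $\Psi(C')\ge\Psi(C)$.*

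*Proof.* The supports of the rows other than $c_\ell$ are unchanged, and $\ell$ remains recurrent. This proves the first claim.

Only rows in $A_\ell\cup\{\ell\}$ change. In both profiles the chain cannot leave this set, and the set meets no closed class other than that of $\ell$. So the other closed classes keep their masses and their steady states.

Take a common transversal $T$ containing $\ell$. Then $0\le C_{V\setminus T}\le C'_{V\setminus T}$ entrywise. For a matrix $B$ of spectral radius less than one,
$$\det(I-B)=\exp\Big(-\sum_{s\ge1}\frac{\operatorname{tr}B^s}{s}\Big).$$
Hence the denominator of (12) does not increase. The only factor of the numerator that can change becomes $g(1/2)$, which is the maximum of $g$. ∎

### B. Construction of an equilibrium

**Proposition 4.** *If every $K_i$ is $\kappa_n$-flexible, then some profile with the largest number of closed classes is a Nash equilibrium.*

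*Proof.* Let $\Sigma$ be the set of profiles with the largest number of closed classes. The number of closed classes equals $\dim\ker(I-C)$, which is upper semicontinuous in $C$. So $\Sigma$ is compact.

A transversal of $C\in\Sigma$ is also a transversal of all nearby profiles in $\Sigma$; see the last part of the Appendix. By Proposition 1, $\Psi$ is therefore continuous on $\Sigma$, and it attains its maximum there.

*Step 1. At any maximizer $C$, an agent $i$ with $x_i^*(C)<1/2$ has no profitable move.*

If $i$ is transient, then $F_i$ is empty, since a row in $F_i$ would create one more closed class. Her payoff is then zero whatever she does.

Suppose that $i$ is recurrent and has a better row. That row lies in the convex set $F_i$. By continuity, some row of $F_i$ gives her a payoff in $(x_i^*(C),1/2]$. The resulting profile lies in $\Sigma$, and by Lemma 3 it has a larger value of $\Psi$. This is a contradiction.

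*Step 2. Some maximizer is a Nash equilibrium.*

Let $C$ be a maximizer. By Step 1, we may assume that $x_\ell^*(C)\ge1/2$ for some $\ell$. For each $i\in A_\ell$ with $c_{i\ell}>\kappa_n$, let $c_i'$ be a row given by Definition 1 with $j=\ell$. For $\tau\in[0,1]$ and $c\in F_\ell$, let $C(\tau,c)$ be the profile in which these agents play $(1-\tau)c_i+\tau c_i'$, agent $\ell$ plays $c$, and the other rows are those of $C$.

Each $C(\tau,c)$ is obtained from $C$ by a withdrawal from $\ell$, so it lies in $\Sigma$. By Proposition 1 and compactness,
$$h(\tau):=\max_{c\in F_\ell}x^*_\ell(C(\tau,c))$$
is continuous. We have $h(0)\ge1/2$, and Corollary 1 gives $h(1)\le1/2$.

Choose $\tau$ with $h(\tau)=1/2$, choose a row $c$ attaining this maximum, and put $\widehat C:=C(\tau,c)$. Agent $\ell$ has no profitable move at $\widehat C$. By Lemma 4, $\widehat C$ is again a maximizer of $\Psi$ on $\Sigma$. Every other agent has a payoff below $1/2$, and so has no profitable move by Step 1. ∎

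### C. Improvement paths

Step 2 changes several rows at once. We now show that, on rooted networks, it can be approximated by individual profitable moves.

**Proposition 5.** *Item 4 of Theorem 1 holds under the hypotheses stated there.*

*Proof.* Every profile has exactly one closed class. So $x^*$ and $\Psi$ are continuous on the compact set of all profiles, and a transient agent $i$ always has $F_i=\emptyset$. If $s>0$ and $s+\epsilon\le s'\le1/2$, then
$$g(s')-g(s)=(s'-s)(1-s-s')\ge\epsilon^2 .$$
Since $g(s)\le 1/4$, Lemma 3 gives the following fact.

(∗) *A move that gains at least $\epsilon$ and ends at a payoff of at most $1/2$ multiplies $\Psi$ by at least $1+4\epsilon^2$.*

*The bound on the number of moves.* If all weights are at most $\kappa_n$, then all payoffs are at most $1/2$ by Corollary 1. By the tree theorem,
$$\Psi(C)=\frac{\sum_{k}g(x_k^*(C))}{\sum_k\det(I-C_{V\setminus\{k\}})}.$$
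The numerator equals $1-\sum_k(x_k^*)^2$ and lies in $[1/2,1]$. Each determinant is a sum of tree weights and lies in $[0,1]$, so the denominator lies in $[\delta^{n-1},n]$. Thus $1/(2n)\le\Psi\le\delta^{1-n}$, and the bound follows from (∗).

*Reaching an $\epsilon$-equilibrium.* We now assume only rootedness and flexibility. By compactness, we can decrease $\epsilon$ so that
$$x_i^*(C)+x_j^*(C)\le1-\epsilon\qquad\text{for all profiles }C\text{ and all }i\ne j. \tag{13}$$
Let $\mathcal R$ consist of the initial profile and all profiles reachable from it by finite improvement paths. Call $C\in\mathcal R$ *high* if $(1+4\epsilon^2)\Psi(C)>\sup_{\mathcal R}\Psi$. High profiles exist because $\Psi$ is positive and bounded.

At a high profile, no agent with payoff at most $1/2-\epsilon$ can gain more than $\epsilon$. Otherwise, by continuity, she could gain exactly $\epsilon$, and (∗) would give a profile in $\mathcal R$ at which $\Psi$ exceeds its supremum.

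Take a high profile $C$, and suppose that some agent $\ell$ can gain more than $\epsilon$. Then her payoff exceeds $1/2-\epsilon$. If it is below $1/2$, she can raise it to exactly $1/2$, which raises $\Psi$. So we may assume that $C$ is high and $x_\ell^*(C)\ge1/2$. From $C$, perform the following two steps.

*Step A.* While $x_\ell^*>1/2$, take an agent $i$ as in Corollary 1. Let her move along the segment toward the row given by Definition 1. She stops at the first point where $x^*_\ell=1/2$, or at the end of the segment if there is no such point. By Proposition 2, her move is profitable. No agent moves twice, so the step ends, and it ends with $x_\ell^*=1/2$.

*Step B.* If $\ell$ can gain more than $\epsilon$, she does so and we return to Step A. Otherwise we stop.

This procedure stops. Suppose that it did not. In the rows other than $c_\ell$, the entries outside column $\ell$ never decrease, so these rows converge. But every execution of Step A after the first lowers $x_\ell^*$ by more than $\epsilon$ while $c_\ell$ stays fixed. This contradicts the uniform continuity of $x^*$.

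The final profile is obtained from $C$ by a withdrawal from $\ell$, and it has $x_\ell^*=1/2$. By Lemma 4, it is high. By (13), all other payoffs are at most $1/2-\epsilon$. So no agent can gain more than $\epsilon$. ∎

### D. Proof of Theorem 1

Item 1 is Proposition 4. By Corollary 3, a Nash equilibrium has no payoff above $1/2$. For profiles with this property, the equivalence of (a) and (b) in Proposition 3 gives item 2, and the implication from (a) to (c) gives item 3. Item 4 is Proposition 5. ∎

## VI. The Threshold Is Sharp

We construct a game in which a majority holder wants two other agents to have equal self-appraisals, while her rival wants them to differ.

*Proof of Theorem 2.* We first define a matrix $C^0$. Every agent $k\neq1$ gives weight $\kappa$ to agent $1$. Her remaining weight $1-\kappa$ is assigned as follows.

- Agent $2$ splits it equally between agents $3$ and $4$.
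- If $n=4$, agents $3$ and $4$ give it to agent $2$.
- If $n\ge5$, agents $3$ and $4$ give it to agent $5$, each agent $k$ with $5\le k<n$ gives it to $k+1$, and agent $n$ gives it to agent $2$.

For $k\ne1$, let $d_k:=\sum_{j\ne1}c^0_{jk}$. Then $0<d_k\le2(1-\kappa)<1$ and $\sum_{k\neq 1}d_k=(n-1)(1-\kappa)$. Put
$$\rho:=\frac1{(n-1)\kappa},\qquad c^0_{1k}:=\rho\,(1-d_k)\quad(k\neq1).$$
These weights are positive and sum to one. They are less than $\kappa$ because $(n-1)\kappa^2>1$. That inequality follows from $\kappa>3/5$ when $n=4$, and from $\kappa>1/2$ when $n\ge5$. By construction, $(1,\rho,\dots,\rho)$ is invariant for $C^0$.

Agents $3,\dots,n$ keep their rows. For a small $\eta>0$, agents $1$ and $2$ choose
$$c_1=c_1^0+\rho\,s_1(e_3-e_4),\qquad c_2=c_2^0-s_2(e_3-e_4),\qquad s_1,s_2\in[-\eta,\eta].$$
For small $\eta$, all these profiles are strongly connected and have weights at most $\kappa$. Rows $3$ and $4$ are identical, and only agents $1$ and $2$ give weight to agents $3$ and $4$. So the invariant vector is
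$$v_1=1,\qquad v_3=\rho(1+s_1-s_2),\qquad v_4=\rho(1-s_1+s_2),\qquad v_k=\rho\ \text{ otherwise}.$$

Suppose that $s_1=s_2$. Then the numbers $g(x^*_k)$, $k\neq1$, are equal. Since any two payoffs sum to less than one, the $x_k^*$, $k\ne1$, are equal too. Lemma 1 and $f_1(x^*)=0$ give $x_1^*=\beta(\kappa)>1/2$.

If $s_1\ne s_2$, then $x_3^*\neq x_4^*$, and Lemma 1 gives $x_1^*<\beta(\kappa)$.

By continuity, we can take $\eta$ so small that $x_1^*>1/2$ at every profile. Then $x_2^*<1/2$, and $g(x_2^*)=\rho\,g(x_1^*)$. Hence $x_2^*$ is a strictly decreasing function of $x_1^*$.

If $s_1\ne s_2$, agent $1$ gains by choosing $s_1=s_2$. If $s_1=s_2$, agent $2$ gains by choosing any other value of $s_2$. So no profile is a Nash equilibrium. ∎

**Remark 3.** All these profiles also belong to the game on the complete digraph in which every agent is free, with $l_i=0$ and $u_i=\kappa$. That game has a Nash equilibrium by Theorem 1. Yet it contains the improvement cycle
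$$(s_1,s_2)=(0,0)\to(0,\eta)\to(\eta,\eta)\to(\eta,0)\to(0,0),$$
so no function increases along all its profitable moves. Moreover, for $s_1=0$, the payoff of agent $2$ has a strict minimum over $[-\eta,\eta]$ at $s_2=0$, so it is not quasi-concave.

## VII. Conclusions

We have analyzed the self-appraisal model with strategically chosen weights. Under Assumption 1 and $\kappa_n$-flexibility, Nash equilibria exist, have no majority holder, and are characterized by a shortest-return rule. They also withstand unilateral time-varying manipulation when performance is measured by the lower limit of self-appraisal. For $n\ge4$, the constant $\kappa_n=(n-1)/(2n-3)$ cannot be increased. Since $\kappa_n$ decreases to $1/2$, the notion of a dominant neighbor in [4] gives exactly the best threshold that is independent of the size of the network.

Several questions remain. We have excluded weights equal to one, which permit stars and closed pairs. We have not treated discounted or time-averaged payoffs for time-varying strategies. Finally, when weights above $\kappa_n$ are allowed, we have shown on rooted networks that some improvement path reaches an approximate equilibrium. We do not know a distributed adjustment rule that always finds such a path.

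## Appendix

This appendix proves Proposition 1. For rooted profiles without dominant neighbors, items 1 and 2 follow from [4, Theorem 1]. For mass one, the uniqueness in item 1 is known from [1].

*Uniqueness in item 1.* Let $v$ be the positive invariant vector of $C_R$, and let $\ell\in R$ maximize $v_\ell$. Let $y$ be as in item 1. Since $m_R>0$, the vector $g(y)$ is a positive multiple of $v$, so all entries of $y$ are positive.

Put $a=y_\ell$. For $k\in R\setminus\{\ell\}$, put $\theta_k=y_k/(1-a)$ and $\rho_k=v_k/v_\ell\le1$. Since $|R|\ge3$, we have $0<\theta_k<1$. The first equation in (6) says that $\theta_k^2<\rho_k$ and
$$a=\frac{\theta_k(1-\theta_k)}{\rho_k-\theta_k^2}.$$
On $(0,\sqrt{\rho_k})$, the derivative of the right side with respect to $\theta_k$ is
$$\frac{(\theta_k-\rho_k)^2+\rho_k(1-\rho_k)}{(\rho_k-\theta_k^2)^2}>0 .$$
So $a$ determines each $\theta_k$, and $\theta_k$ is strictly increasing in $a$. If two solutions had $a<a'$, we would have $0<1-a'<1-a$ and $0\le1-\sum_k\theta'_k<1-\sum_k\theta_k$. This contradicts the second equation in (6).

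*Existence in item 1, and item 2.* Let $U$ be the set of transient agents. Then $\dot x_U=-(I-C_U^\top)\,g(x_U)$, so
$$\int_0^tg(x_U(s))\,ds=(I-C_U^\top)^{-1}\big(x_U(0)-x_U(t)\big)$$
is bounded. Thus the nonnegative function $g(x_j(t))$ is integrable on $[0,\infty)$ for each $j\in U$.

For a closed class $R$ with invariant vector $v$, we use an integral Lyapunov function of the kind that is standard for nonlinear consensus. Put $z_k:=g(x_k)/v_k$ and
$$L:=\sum_{k\in R}\frac1{v_k}\int_0^{x_k}g(s)\,ds .$$
Since $C_R$ is row-stochastic and $vC_R=v$,
$$\dot L=-\frac12\sum_{j,k\in R}v_jc_{jk}(z_j-z_k)^2+\sum_{j\in U,\,k\in R}c_{jk}\,g(x_j)\,z_k .$$
The function $L$ is bounded and the last sum is integrable. Hence the first sum is integrable too.

All these functions are Lipschitz in $t$, and a nonnegative integrable Lipschitz function tends to zero. So at every limit point $y$ of the trajectory, $g(y)$ vanishes on $U$ and is proportional to the invariant vector on each closed class. By (3), all entries of $y$ are less than one, and hence $y_U=0$.

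For $i\in R$ we have $Cp^i=p^i$, so $p^i\cdot x(t)=m_R$ for all $t$. Therefore $\sum_{k\in R}y_k=m_R$. This proves existence in item 1. By uniqueness, the trajectory has only one limit point, which proves item 2.

*Item 3.* Let $C^s\to C$, where all these profiles have $q$ closed classes. Let $T$ consist of one agent from each closed class of $C$. For large $s$, every edge of $C$ is an edge of $C^s$, so every agent has a path to $T$ in $C^s$. Thus each of the $q$ closed classes of $C^s$ meets $T$. Since $|T|=q$, the set $T$ consists of exactly one agent from each closed class of $C^s$.

For $i\in T$, the vector $p^i$ equals $1$ at $i$ and $0$ on the rest of $T$. On $V\setminus T$ it equals
$$(I-C_{V\setminus T})^{-1}(c_{ki})_{k\in V\setminus T}.$$
The same formulas hold for $C^s$. Hence $p^i(C^s)\to p^i(C)$, and the masses converge.

Let $y$ be a limit point of $x^*(C^s)$. Then $g(y)$ is invariant for $C$, and by (3) all entries of $y$ are at most $b<1$. In particular, $y$ vanishes at the transient agents of $C$. Moreover, $p^i(C)\cdot y=m_i(C)$ for all $i\in T$, so the entries of $y$ on each closed class $R$ of $C$ sum to $m_R$. By items 1 and 2, $y=x^*(C)$. ∎
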